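# ON THE NUMBER OF VARIABLES THAT CAN FORCE OPTIMAL EIGENVALUES TO COALESCE

Claude

*Autonomous unpublished manuscript*

Consider minimizing the sum of the $k$ largest eigenvalues over a family $A_0+L$ of real symmetric $n$ by $n$ matrices, where $k\le n/2$ and $L$ is a subspace of matrices of trace zero. Pataki proved that the $k$th and $(k+1)$st eigenvalues coincide at extreme minimizers once $\dim L>k(n-k)$. We ask for the least dimension $\varphi(n,k)$ of a subspace that makes them coincide at every minimizer, whatever $A_0$ is.

We prove that $\varphi(n,k)=(k+1)(k+2)/2$ when $n\ge Ck^4\log 2k$, with $C$ an absolute constant, and that this formula holds asymptotically when $k=o(\sqrt n)$. When $k/(\sqrt n\log^3n)\to\infty$, the answer is asymptotic to $n$. For fixed $\alpha<1/2$, large $n$ and $n^{3/4}\log^2n\le k\le\alpha n$, it is within $3$ of $n-\lceil n/k\rceil$. These results are versions of the Barvinok–Pataki rank bound for trace-zero equations, in which the low-rank solution must be an orthogonal projection.

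**1. Introduction.** An *affine eigenvalue-optimization problem* has the form

$$\text{Min}\,\{f_k(A_0+x_1A_1+\cdots+x_mA_m): x\in\mathbb R^m\},\tag{1.1}$$

where the $A_i$ are real symmetric $n$ by $n$ matrices and $f_k=\lambda_1+\cdots+\lambda_k$ is the sum of the $k$ largest eigenvalues. Throughout, $A_1,\dots,A_m$ are linearly independent and *have trace zero*, and $L$ is their span. The trace condition holds, for instance, in the graph partitioning problems of Cullum, Donath and Wolfe (1975). Since $f_k(B)=f_{n-k}(-B)+\operatorname{tr}B$, we assume $1\le k\le n/2$.

Optimal matrices in (1.1) often satisfy $\lambda_k=\lambda_{k+1}$. Pataki (1998, Theorem 4.3) explained this *clustering* by showing that it occurs at all extreme optimal solutions when $m>k(n-k)$. His theorem says how many variables always suffice. It leaves open how few can suffice.

Say that $L$ *forces clustering* if, for every $A_0$, every optimal matrix of (1.1) has $\lambda_k=\lambda_{k+1}$. Let $\varphi(n,k)$ be the least dimension of such an $L$, and write $t(r)=r(r+1)/2$. Two simple constructions give

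$$\varphi(n,k)\le\min\{\,t(k+1),\ n+3-\lceil n/k\rceil\,\}.\tag{1.2}$$

Our aim is to show that they are essentially optimal.

1. If $n\ge Ck^4\log 2k$, then $\varphi(n,k)=t(k+1)$. If $k=o(\sqrt n)$, then $\varphi(n,k)\sim t(k+1)$.
2. If $\alpha<1/2$ is fixed, $n$ is large and $n^{3/4}\log^2n\le k\le\alpha n$, then $0\le\varphi(n,k)-(n-\lceil n/k\rceil)\le3$.
3. If $k/(\sqrt n\log^3n)\to\infty$, then $\varphi(n,k)\sim n$.

A subspace forces clustering exactly when no orthogonal projection of rank $k$ is orthogonal to it. The rank bounds of Barvinok (1995, 2001) and Pataki (1998) give a nonzero positive semidefinite matrix of rank at most $k$ orthogonal to $L$, provided $m<t(k+1)$ and $n\ge k+2$. Our first result says that for large $n$ one can also require $k$ *equal* nonzero eigenvalues, without giving up a single equation.

Extreme point arguments alone do not give this. In the convex hull of the projections they leave about $\sqrt{2m}$ fractional eigenvalues; see Tantipongpipat et al. (2019). Two special cases follow from earlier work. Brickman's (1961) theorem gives $\varphi(n,1)=3$ for $n\ge3$. The Borsuk–Ulam theorem of Baralić, Blagojević, Karasev and Vučić (2018) gives $\varphi(2k,k)=2k$ when $k$ is a power of two, but only $\varphi(2k,k)\ge2$ when $k$ is odd. Barvinok and Rudelson (2021) find rank one solutions when $\|\sum A_i^2\|$ is small for an orthonormal basis of $L$. Lau, Li, Poon and Sze (2018) prove that linear images of the set of rank $k$ projections are star-shaped for large $n$, but their star centers need not be the image of $(k/n)I$.

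Section 2 proves (1.2). In §3 a fixed point argument reduces the existence of a projection to inequalities on the position of a subspace relative to the eigenspaces of matrices in $L$. We establish these inequalities for small $k$ in §4, starting from a low-rank solution of a semidefinite program. In §5 we treat large $k$, using a path of subspaces.

**Notation and preliminaries.**

*Linear algebra.* $\mathcal S^n$ is the space of symmetric matrices, with $A\bullet B=\operatorname{tr}AB$, and $M=L+\mathbb RI$. The Euclidean and Frobenius norms are written $|\cdot|$, the operator norm $\|\cdot\|$, and the nuclear norm $\|\cdot\|_1$. The orthogonal projection onto $V$ is $P(V)$, and $\mathcal P_k$ is the set of such projections of rank $k$. The spectral projection of $B$ for an interval $\mathcal I$ is $1_{\mathcal I}(B)$. The letter $C$ denotes absolute constants that may change from line to line.

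*Semidefinite programming.* We use the following form of the rank bound. The case of codimension exactly $t(r+1)$ is due to Barvinok (2001).

THEOREM 1.1. *Let $r\ge1$ and $N\ge r+2$. If an affine subspace of $\mathcal S^N$ of codimension at most $t(r+1)$ meets the positive semidefinite cone in a nonempty bounded set, then this set contains a matrix of rank at most $r$.*

*Topology.* Let $D$ be a compact convex set in Euclidean space and $F:D\times[0,1]\to D$ a continuous map. By a theorem of Browder (1960), the set $\{(x,\xi):F(x,\xi)=x\}$ contains a compact connected set meeting both $\xi=0$ and $\xi=1$. For dimensions of semialgebraic sets see Bochnak, Coste and Roy (1998).

*Probability.* The following facts can be found in Vershynin (2018) and Tropp (2015).

- (P1) For $N$ independent, identically distributed points in an $m$-dimensional space, the supremum over closed linear halfspaces of the absolute difference between empirical and true probability has mean at most $C\sqrt{m/N}$.
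- (P2) An $n$ by $N$ standard Gaussian matrix has least singular value at least $\sqrt n-\sqrt N-u$ with probability at least $1-e^{-u^2/2}$.
- (P3) For independent standard Gaussians $y_i$ and $B_i\in\mathcal S^n$, $\mathbb E\|\sum y_iB_i\|\le(2\|\sum B_i^2\|\log 2n)^{1/2}$.
- (P4) (Sudakov.) For a centered Gaussian process $Y$, a set of indices that is $\epsilon$-separated in the $L^2$ metric has log-cardinality at most $C(\mathbb E\sup Y)^2/\epsilon^2$.
- (P5) A function on $SO(n)$ that is 1-Lipschitz for $|\cdot|$ differs from its mean by more than $Cu/\sqrt n$ with probability at most $2e^{-u^2}$.

**2. Subspaces that force clustering.** The sublinear function $f_k$ is positive on nonzero matrices of trace zero, so the minimum in (1.1) is always attained.

LEMMA 2.1. *$L$ forces clustering if and only if $\mathcal P_k\cap L^\perp=\emptyset$.*

PROOF. Where $\lambda_k>\lambda_{k+1}$, the function $f_k$ is differentiable and its gradient lies in $\mathcal P_k$ (Overton and Womersley 1993). At an optimal matrix this gradient is orthogonal to $L$. Conversely, let $P\in\mathcal P_k\cap L^\perp$ and $A_0=P$. Ky Fan's maximum principle gives $f_k(P+B)\ge P\bullet(P+B)=f_k(P)$ for all $B\in L$. So $P$ is optimal, and $\lambda_k(P)>\lambda_{k+1}(P)$. □

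THEOREM 2.2. *Inequality* (1.2) *holds.*

PROOF. On $\mathcal P_k$, any linear equation satisfied by $(k/n)I$ can be written as $A\bullet P=0$ with $\operatorname{tr}A=0$. It therefore suffices to give systems of such equations with no solution in $\mathcal P_k$.

The first system says that the leading principal submatrix of order $k+1$ equals $(k/n)I$. It has $t(k+1)$ equations and implies $\operatorname{rank}P>k$.

For the second, let $q=\lceil n/k\rceil-1$ and take the $n-q+2$ equations

$$P_{11}=\frac kn,\qquad P_{1j}=0\quad(j>q),\qquad\sum_{i\le q}P_{ii}=\frac{qk}n.$$

The first column of $P$ is then a nonzero vector in the range of $P$, supported on the first $q$ coordinates. Hence $\sum_{i\le q}P_{ii}\ge1>qk/n$, a contradiction. □

For $n=2k$ the second system appears in Baralić et al. (2018, Proposition 2.4).

LEMMA 2.3. *If $k_1+k_2\le n/2$, then $\varphi(n,k_1+k_2)\ge\min\{\varphi(n,k_1),\varphi(n-k_1,k_2)\}$.*

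PROOF. If $m$ is less than the minimum, choose $P_1\in\mathcal P_{k_1}\cap L^\perp$. The compressions to $\ker P_1$ of the matrices in $L$ have trace zero. So they are orthogonal to a projection $P_2$ of rank $k_2$ in that space, and $P_1+P_2\in L^\perp$. □

REMARK 2.4. For almost all $A_1,\dots,A_m$, it makes no difference whether clustering is required at all optimal solutions or only at extreme ones. By Sard's theorem, zero is almost always a regular value of $P\mapsto(A_i\bullet P)_i$. This means that no nonzero $B\in L$ commutes with any $P\in\mathcal P_k\cap L^\perp$. In the proof of Lemma 2.1, $f_k(P+B)=f_k(P)$ implies that $B$ commutes with $P$, so the optimum found there is unique.

**3. A fixed point criterion.** Let $B\in L$, and let $V$ be a $k$-dimensional subspace of $\mathbb R^n$. Put $g_j=\lambda_j(B)-\lambda_{j+1}(B)$, and call $j$ a *gap index* if $g_j>0$. For such $j$, let $\Pi_j$ be the projection onto the eigenvectors of $\lambda_1(B),\dots,\lambda_j(B)$. Define

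$$d_j=\dim\Pi_jV,\qquad\sigma_j=d_j-\frac{jk}n,\qquad w(B,V)=\sum_jg_j\sigma_j.\tag{3.1}$$

Sums over $j$ involving $g_j$ run over gap indices. Since $\operatorname{tr}B=0$, we also have $w(B,V)=k\lambda_n(B)+\sum_j g_jd_j$.

LEMMA 3.1. *The function $s\mapsto B\bullet P(e^{sB}V)$ is nondecreasing and tends to $w(B,V)$ as $s\to\infty$.*

PROOF. Assume $B=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$, and let the columns of $R$ be a basis of $V$. By the Cauchy–Binet formula, the function is half the derivative of the convex function

$$\log\det(R^Te^{2sB}R)=\log\sum_{|T|=k}(\det R_T)^2\exp\Big(2s\sum_{i\in T}\lambda_i\Big).$$

Its limit is the maximum, over sets $T$ of $k$ independent rows, of

$$\sum_{i\in T}\lambda_i=k\lambda_n+\sum_jg_j\,|T\cap\{1,\dots,j\}|.$$

Each cardinality is at most $d_j$, and choosing rows greedily attains all these bounds. □

THEOREM 3.2. *Suppose that $L$ forces clustering, and let $V_\xi$, $0\le\xi\le1$, be a continuous path of $k$-dimensional subspaces. Then there are $\epsilon>0$ and a compact connected set $\mathcal K\subset L\times[0,1]$, meeting $\xi=0$ and $\xi=1$, such that $w(B,V_\xi)\le-\epsilon$ on $\mathcal K$.*

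*In particular, if one subspace $V$ has $w(B,V)\ge0$ for all $B\in L$, then $L$ does not force clustering.*

PROOF. Let $\psi$ be the orthogonal projection of $\mathcal S^n$ onto $L$. By Lemma 2.1, $\epsilon=\min_{\mathcal P_k}|\psi|^2$ is positive. For $s>0$ apply Browder's theorem to

$$F_s(B,\xi)=-\psi\big(P(e^{sB}V_\xi)\big)$$

on the ball of radius $\sqrt k$ in $L$, obtaining a set $\mathcal K_s$. On $\mathcal K_s$, for every $s'\le s$,

$$B\bullet P(e^{s'B}V_\xi)\le B\bullet P(e^{sB}V_\xi)=-|B|^2\le-\epsilon.$$

Let $\mathcal K$ be a Hausdorff limit of the $\mathcal K_s$ along a sequence $s\to\infty$. It is compact and connected, and meets both ends. On $\mathcal K$ the leftmost expression is at most $-\epsilon$ for every $s'$. Now let $s'\to\infty$. The last assertion follows by taking a constant path. □

REMARK 3.3. Up to sign, $w$ is the Hilbert–Mumford weight, and the last assertion parallels the theorem of Kempf and Ness (1979). The matrices $e^B$, $B\in L$, need not form a symmetric space, so a fixed point takes the place of convex minimization. A related topological balancing argument is used by Bourguignon, Li and Yau (1994).

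**4. The number of variables: The case of small $k$.** Let $C_0\ge100$ be an absolute integer constant, fixed in the proof of Lemma 4.2. For $k^2\le n$ put

$$N=C_0k^2,\qquad\delta=\Big(\frac{k^2}n\log\frac{en}{k^2}\Big)^{1/2}.$$

In the two lemmas we assume $n\ge100N$ and $m<t(k+1)$, so that $\dim M\le3k^2$. Fix a smooth $\chi:\mathbb R\to[0,1]$, compactly supported in $(0,3)$ and equal to $1$ on $[1,2]$.

The first lemma is uniform over the unbounded set $M$. Its use of tensor powers follows Barvinok (2002).

LEMMA 4.1. *For a standard complex Gaussian vector $\zeta\in\mathbb C^n$, the random variable $\sup_{Z\in M}|\zeta^*\chi(Z)\zeta-\operatorname{tr}\chi(Z)|$ has $L^N$ norm at most $C\delta n$.*

PROOF. Apply the Cauchy–Pompeiu formula to $\chi(a)+ib\chi'(a)$, cut off smoothly for large $|b|$. Its $\bar\partial$-derivative at $a+ib$ is $O(|b|)$. We obtain the Helffer–Sjöstrand representation

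$$\chi(x)=\int\Big(\frac{x-a}b-i\Big)^{-1}d\mu(a,b)$$

with a finite complex measure $\mu$ on $\{b\ne0\}$. Let $W_Z=(Z+iI)(Z-iI)^{-1}$, a unitary matrix. Then $(Z-iI)^{-1}=(W_Z+W_0)/2i$. Since $I\in M$, it suffices to bound $\sup_Z|\zeta^*W_Z\zeta-\operatorname{tr}W_Z|$.

By Jensen's inequality we may replace the trace by $\zeta'^*W_Z\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. Write $\zeta,\zeta'=(x\pm y)/\sqrt2$. The difference becomes $x^*W_Zy+y^*W_Zx$, with $x,y$ independent standard complex Gaussian vectors. Multiplying $y$ by powers of $i$ shows that the required norm is at most eight times that of $\sup_Z(\operatorname{Re}y^*W_Zx)_+$.

The projection of $z=(x,y)$ onto the graph

$$\Gamma_Z=\{((Z-iI)u,(Z+iI)u):u\in\mathbb C^n\}$$

of $W_Z$ has squared length $|z|^2/2+\operatorname{Re}y^*W_Zx$. Let $\theta$ be the supremum of $|v^*z|^2/|z|^2$ over unit vectors $v\in\bigcup_Z\Gamma_Z$. Then

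$$\sup_Z(\operatorname{Re}y^*W_Zx)_+=\tfrac12|z|^2(2\theta-1)_+.\tag{4.1}$$

The factors $|z|^2$ and $\theta$ are independent, and $|z|^2$ has $L^N$ norm at most $2n+N$.

Put $\ell=\lceil\delta n\rceil$, and let $H$ be the span of the tensors $v^{\otimes\ell}$ with $v\in\bigcup_Z\Gamma_Z$. These tensors are polynomials, homogeneous of degree $\ell$ in $u$ and of degree at most $\ell$ in $Z$. Hence

$$\dim H\le\binom{n+\ell-1}{\ell}\binom{3k^2+\ell}{\ell}.$$

The number $\theta^\ell$ is at most the squared length of the projection of $(z/|z|)^{\otimes\ell}$ onto $H$. By Schur's lemma, the second moment matrix of this random tensor is a multiple of the identity on the symmetric tensors. Therefore

$$\mathbb E(2\theta)^\ell\le\frac{2^\ell\dim H}{\binom{2n+\ell-1}\ell}\le\binom{3k^2+\ell}\ell\prod_{j<\ell}\Big(1+\frac j{2n}\Big)\le e^{C\delta^2n}.$$

Markov's inequality gives $\Pr(\ell\log2\theta>C\delta^2n+u)\le e^{-u}$. Since $(2\theta-1)_+\le2(\log2\theta)_+$, the $L^N$ norm of $(2\theta-1)_+$ is at most $2(C\delta^2n+N)/\ell\le C\delta$. Substitute this in (4.1). □

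LEMMA 4.2. *There is an $n$ by $N$ matrix $G$, with columns $u_1,\dots,u_N$, that has the following properties.*

1. *The least singular value of $G$ is at least $\sqrt n/2$.*
2. *For each $B\in L$, at least $N/100$ of the numbers $u_l^TBu_l$ are nonnegative.*
3. *For each $B\in L$, the projection $1_{[\lambda_{2N}(B),\infty)}(B)$ is injective on the range of $G$.*
4. *If $Z\in M$ has at most $2N$ positive eigenvalues, then $\|1_{[1,2]}(Z)G\|^2\le C_1\delta n$, where $C_1$ is absolute.*

PROOF. Take $G$ standard Gaussian. We show that each property holds with probability at least $0.9$. For the first, use (P2).

For the second, let $B\ne0$ and $X=u_1^TBu_1$. Then $\mathbb EX=0$, $\mathbb EX^2=2|B|^2$ and $\mathbb EX^4=12|B|^4+48\operatorname{tr}B^4\le15(\mathbb EX^2)^2$. By Hölder's inequality,

$$\Pr(X\ge0)\ge\frac{(\mathbb E|X|)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge\frac1{60}.$$

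Apply (P1) to the projections of the matrices $u_lu_l^T$ onto $L$, and choose $C_0$ large.

The kernels of the projections in the third property form a semialgebraic cone of dimension at most $m+n-2N\le n-N$. A random $N$-dimensional subspace almost surely meets this cone only at zero.

For the fourth, put $\Xi(u)=\sup|1_{[1,2]}(Z)u|^2$, over the matrices $Z$ in question. Let $u,u'$ be independent standard Gaussian vectors and $\zeta=(u+iu')/\sqrt2$. Then $|1_{[1,2]}(Z)u|^2\le2\zeta^*\chi(Z)\zeta$ and $\operatorname{tr}\chi(Z)\le2N$. By Lemma 4.1, $\Xi(u)$ has $L^N$ norm at most $C\delta n$. The unit sphere of $\mathbb R^N$ has a $\frac12$-net $\mathcal N$ with at most $5^N$ points, so

$$\mathbb E\sup_Z\|1_{[1,2]}(Z)G\|^2\le4\,\mathbb E\max_{a\in\mathcal N}\Xi(Ga)\le20\,\|\Xi(u)\|_{L^N}.$$

Markov's inequality finishes the proof. □

THEOREM 4.3. *There is an absolute constant $C_2$ such that, if $k^2\le n$ and $C_2\delta<1/2$, then*

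$$t\big(k+1-2\lfloor C_2\delta k\rfloor\big)\le\varphi(n,k)\le t(k+1).\tag{4.2}$$

*Consequently $\varphi(n,k)=t(k+1)$ for $n\ge Ck^4\log2k$, and $\varphi(n,k)\sim t(k+1)$ for $k=o(\sqrt n)$.*

PROOF. Choose $C_2\ge16C_1$ so large that the hypothesis implies $n\ge100N$. Put $\tau=C_2\delta k$ and $r=k-2\lfloor\tau\rfloor\ge1$. Suppose $m<t(r+1)$, and take $G$ from Lemma 4.2. We construct a subspace $V$ with $w(B,V)\ge0$ for all $B\in L$.

By linear programming duality and property 2,

$$\max\Big\{\sum_ly_l: y\in[0,1]^N,\ \sum_ly_lu_lu_l^T\in L^\perp\Big\}=\min_{B\in L}\sum_l(1+u_l^TBu_l)_+\ge\frac N{100}\ge\tau.$$

Hence the compact convex set

$$\mathcal Y=\{Y\in\mathcal S^N:0\preceq Y\preceq I,\ \operatorname{tr}Y=\tau,\ GYG^T\in L^\perp\}$$

is nonempty. We claim that it contains a matrix of rank at most $k$. If $\tau<1$, the constraint $Y\preceq I$ is redundant and Theorem 1.1 applies. If $\tau\ge1$, take an extreme point, and let $p$ be the number of its eigenvalues in $(0,1)$. Perturbing within their eigenspace, as in Pataki (1998, Theorem 2.1), shows that $t(p)\le m+1\le t(r+1)$. Its rank is thus at most $\lfloor\tau\rfloor+r+1\le k$.

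For such a $Y$, put $U=GYG^T$. Choose a $k$-dimensional subspace $V$ with $\operatorname{range}U\subset V\subset\operatorname{range}G$.

Let $B\in L$, $\beta=\lambda_{2N}(B)$ and $\rho(s)=\dim1_{[\beta+s,\infty)}(B)V$. By property 3,

$$w(B,V)=k\beta+\int_0^\infty\rho(s)\,ds.$$

This is nonnegative if $\beta\ge0$, so assume $\beta<0$. For $i\in\mathbb Z$ let $E_i=1_{[1,2]}(2^{-i}(B-\beta I))$. The matrix $E_iGY^{1/2}$ has rank at most $\rho(2^i)$, and by property 4 its squared operator norm is at most $C_1\delta n$. Using property 1 and $B\bullet U=0$, we get

$$\frac{|\beta|\tau n}4\le(B-\beta I)\bullet U\le\sum_i2^{i+1}|E_iGY^{1/2}|^2\le C_1\delta n\sum_i2^{i+1}\rho(2^i)\le4C_1\delta n\int_0^\infty\rho.$$

Thus $\int\rho\ge k|\beta|$ and $w(B,V)\ge0$. Theorems 3.2 and 2.2 now give (4.2). Finally, $C_2\delta k<1/2$ when $n\ge Ck^4\log2k$ with $C$ large, and $\delta\to0$ when $k=o(\sqrt n)$. □

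**5. The number of variables: The case of large $k$.** The construction in §4 requires $m$ to be much smaller than $n$. When $m$ is close to $n$, the weight can become negative because of either end of the spectrum. We construct one subspace for each end and join them by a path. A dimension count will show that the set $\mathcal K$ of Theorem 3.2 cannot pass from one kind of failure to the other.

We first delete the directions in which $\sum A_i^2$, the matrix considered by Barvinok and Rudelson (2021), is large. In the next two lemmas $\dim M\le n$, and $h$ is an integer with $1\le h\le n/2$. Given a subspace $S$, write $Z'=P(S^\perp)ZP(S^\perp)$.

LEMMA 5.1. *There is an $h$-dimensional subspace $S$ such that, for every $\epsilon>0$, the set $\mathcal B=\{Z':Z\in M,\ \|Z\|_1\le1\}$ contains an $\epsilon$-net for $|\cdot|$ of log-cardinality at most $Cn\log^2n/(h\epsilon^2)$.*

PROOF. Enlarging $S$ only contracts $\mathcal B$, so it suffices to obtain $\dim S\le h$. Consider the quadratic form $q_S(Z)=|Z'|^2+|Z|^2/n$ on $M$. As $S$ varies, $\log\det q_S$ stays in an interval of length $n\log(n+1)$.

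Start with $S=0$, and put $\tau=n\log(n+1)/h$. Let $(B_i)$ be a $q_S$-orthonormal basis of $M$. If a unit vector $v\in S^\perp$ has $\sum|B_i'v|^2>\tau$, add it to $S$. This lowers $q_S(Z)$ by at least $|Z'v|^2$, and hence lowers $\log\det q_S$ by more than $\tau$. After at most $h$ steps we have $\|\sum(B_i')^2\|\le\tau$.

Let $\Gamma$ be the Gram matrix of the $B_i'$. For $Z=\sum x_iB_i$ we have $x^T(I-\Gamma)x=|Z|^2/n$. Since $(I-\Gamma)^2\succeq0$,

$$|Z'|^2=x^T\Gamma x\le|\Gamma x|^2+|Z|^2/n.$$

The right side is the variance of $Y_Z=(\sum y_iB_i')\bullet Z'+n^{-1/2}H\bullet Z$, where the scalars $y_i$ and the matrix $H\in M$ are independent standard Gaussians. This process is linear in $Z$. By (P3), its supremum over $\|Z\|_1\le1$ has mean at most $\sqrt{2\tau\log2n}+1$. Now apply (P4). □

For this $S$, an integer $f\ge1$ and $0<\nu\le1$, define

$$\mathcal Q(f,\nu)=\{Q=Z'X\in\mathbb R^{n\times f}: Z'\in\mathcal B,\ \|X\|\le f/\nu,\ Q^TQ=I\},\qquad\Theta=\frac{n\log^2n}{h\nu^2}+\frac f\nu.$$

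LEMMA 5.2. *Let $W$ be a uniformly random $p$-dimensional subspace of $S^\perp$, where $f\le p$. Put $\kappa=\sqrt{p/(n-h)}$ and let $0<\epsilon\le1$. With probability at least $1-4e^{-\Theta}$, all $Q\in\mathcal Q(f,\nu)$ satisfy*

$$\frac\kappa3-\Delta\le\frac{\|P(W)Q\|_1}f\le\kappa+\Delta,\qquad\text{where }\ \Delta=C\epsilon\kappa+\frac{C\log n}\epsilon\sqrt{\frac\Theta n}.$$

PROOF. We first construct nets. Let $0<\eta\le1$ and $Q=Z'X\in\mathcal Q(f,\nu)$. Choose $Z_0$ in the net of Lemma 5.1 with $|Z'-Z_0|\le\eta\nu/\sqrt f$. Let $H$ be the span of the eigenvectors of $Z_0$ whose eigenvalues exceed $\eta\nu/f$ in absolute value. Then $\dim H\le f/(\eta\nu)$ and $|Q-P(H)Q|\le2\eta\sqrt f$. Moreover, $P(H)Q$ lies in a ball of radius $\sqrt f$ and dimension $f\dim H$. Covering these balls and rescaling $\eta$, we find that $\mathcal Q(f,\nu)$ contains an $\eta\sqrt f$-net of log-cardinality at most $Cf\Theta/\eta^2$.

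Next fix an $n$ by $f$ matrix $D$ with columns in $S^\perp$. By Cauchy–Schwarz, $\mathbb E\|P(W)D\|_1\le\sqrt f\kappa|D|$. As a function of the rotation defining $W$, the norm is $|D|$-Lipschitz. By (P5), it is within $Cu|D|/\sqrt n$ of its mean with probability at least $1-2e^{-u^2}$.

If $D^TD=I$, the mean is also at least $f\kappa/3$. Indeed, the diagonal entries of $T=D^TP(W)D$ have mean $\kappa^2$ and second moment at most $3\kappa^4$. The other entries have second moment at most $2\kappa^4/p$. Hence

$$\mathbb E\operatorname{tr}T^{1/2}\ge(\mathbb E\operatorname{tr}T)^{3/2}(\mathbb E\operatorname{tr}T^2)^{-1/2}\ge f\kappa/\sqrt5.$$

Take nets at the scales $\eta_l=2^{-l}\epsilon$, $0\le l\le\lceil\log_2n\rceil$. Apply the deviation bound, with $u=C\sqrt{f\Theta}/\eta_l$, to the points of the first net and to all differences between points of consecutive nets. The total failure probability is at most $4e^{-\Theta}$.

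Write $Q=Q_0+\sum_l(Q_l-Q_{l-1})+R$, with $Q_l$ the nearest net points. The deviation for $Q_0$ is at most $Cf\epsilon^{-1}\sqrt{\Theta/n}$. The $l$th difference contributes at most $3\eta_lf\kappa+Cf\sqrt{\Theta/n}$ to the norm. The remainder contributes at most $f\epsilon/n$. Adding these bounds proves the lemma. □

Now fix $0<\alpha<1/2$, and put

$$b=\frac12-\alpha,\qquad J=\frac{8n}k,\qquad\gamma=\frac{C_3\sqrt n\log^3n}k,\qquad\nu=\frac{b\gamma}{4\log_2n},\qquad\rho=\frac{9n}{\gamma k}.$$

The constant $C_3\ge1$ depends only on $\alpha$ and is chosen below. In the next two lemmas we assume that $n$ is large in terms of $\alpha$, and that

$$k\le\alpha n,\qquad\gamma\le b,\qquad m\le n-\frac n{(1-\gamma)k}.\tag{5.1}$$

In particular $J<k/2$, $J<bn$ and $k\ge8\sqrt n$. Consider two properties of a $k$-dimensional subspace $V$.

- (A) There do not exist an integer $1\le f\le J$, a matrix $Z\in M$ with $\|Z\|_1\le1$, and $n$ by $f$ matrices $X,Q$ with columns in $V^\perp$, such that $Q=ZX$, $Q^TQ=I$ and $\|X\|\le f/\nu$.
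- (B) If $Z\in M$, $\|Z\|_1\le\rho$ and $-b^{-1}I\preceq Z\preceq(n/k)I$, then the range of $1_{[1,\infty)}(Z)$ meets $V$ only at zero.

LEMMA 5.3. *Each of* (A) *and* (B) *holds on a nonempty open set of subspaces.*

PROOF. Both properties are open, since the possible counterexamples, with vectors normalized, form compact sets.

For (A), take $h=\lfloor k/2\rfloor$, $p=k-h$ and $V=S+W$. For all $f\le J$,

$$\log^2n\le\Theta\le\frac{Ck}{b^2C_3^2\log^2n}.$$

Choose $\epsilon$ small and then $C_3$ large, so that $\Delta<\kappa/3$. By Lemma 5.2 and a union bound, some $W$ has $P(W)Q\ne0$ for all $f\le J$ and $Q\in\mathcal Q(f,\nu)$. A counterexample to (A) would satisfy $Q=Z'X$ and $P(W)Q=0$, so none exists.

For (B), let $\epsilon$ be small in terms of $b$. Take $h=\lfloor\epsilon n\rfloor$, $p=k$ and $V=W$, and apply Lemma 5.2 to $\mathcal Q(1,\epsilon/\rho)$. Here $\Theta=O(n/\log^4n)$. So for large $n$, some $W$ satisfies $|P(W)u|^2\le k/n+C\epsilon$ for all $u$ in this set.

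Suppose that $Z$ and a unit vector $v\in V$ violate (B). Put $K=2/b$. The formula $v^TA^{-1}v=\max_x(2v^Tx-x^TAx)$ for $A\succ0$, together with $v\in S^\perp$, gives

$$v^T(Z'+KI)^{-1}v\le v^T(Z+KI)^{-1}v\le\frac1{1+K}.$$

Let $E=1_{[\epsilon,\infty)}(Z')$. Unit vectors in its range belong to $\mathcal Q(1,\epsilon/\rho)$, so $|Ev|^2\le k/n+C\epsilon$. Therefore

$$\frac1{1+K}\le v^TZ'(Z'+KI)^{-1}v\le\epsilon+\frac{n/k}{n/k+K}|Ev|^2\le\frac1{2+K}+C\epsilon.$$

This is false for small $\epsilon$. □

The *diagram* of $(B,V)$ is the union, over gap indices $j$, of the rectangles with $k-d_j$ rows and $j-d_j$ columns, all having the same upper left corner. For fixed $B$, the subspaces with given numbers $d_j$ lie in a Schubert variety whose codimension is the number of boxes in the diagram (Fulton 1997, §9.4).

Put $\omega_j=(k/n)\min(j,n-j)$. Call a gap index *tight* if $\sigma_j<\gamma\omega_j$, *early* if $j\le J$, and *late* if $j\ge n-J$.

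LEMMA 5.4. *Let $B\in L$, and suppose that the diagram of $(B,V)$ has at most $m$ boxes.*

1. *Gap indices with $J<j<n-J$ satisfy $\sigma_j\ge\omega_j/2\ge4$, and so are not tight.*
2. *If some late index is tight, then all early indices satisfy $\sigma_j\ge bj$, and so are not tight.*
3. *If $w(B,V)<0$ and no late index is tight, then* (A) *fails for $V$.*
4. *If $w(B,V)<0$ and some late index is tight, then* (B) *fails for $V$.*

PROOF OF 1. Write $\sigma_j=\bar\sigma-e$, where $\bar\sigma=\min(j,k)-jk/n\ge\omega_j$ and $e=\min(j,k)-d_j$. The $j$th rectangle has $e(e+|j-k|)<n$ boxes. There are three cases.

- If $J<j\le k/2$, then $e<J/4$ and $\bar\sigma\ge j/2$.
- If $k/2\le j\le3n/4$, then $e<\sqrt n$ and $\bar\sigma\ge k/4$.
- If $3n/4\le j<n-J$, then $e<4$ and $\bar\sigma>8$.

In each case $e\le\bar\sigma/2$.

PROOF OF 2. A late rectangle has more than $n/2$ columns, hence at most one row. If the late index $j=n-i$ is tight, then $k-d_j>(1-\gamma)ik/n$. So $d_j=k-1$, and $i<n-m$ by (5.1). The first row of the diagram therefore has at least $n-k-i+1\ge m-k+2$ boxes, which leaves at most $k-2$ for the other rows.

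For an early index $j$ we get $(k-d_j-1)(j-d_j)\le k-2$. Since $d_j\le J<k/2$, this implies $d_j\ge1$ and $j-d_j\le1$. Thus $d_j\ge j/2$ and $\sigma_j\ge bj$.

For the remaining parts put $c=\lceil n/2\rceil$ and $Z=\lambda_c(B)I-B\in M$. Then

$$\|Z\|_1=\sum_jg_j\min(j,n-j).\tag{5.2}$$

PROOF OF 3. Scale $B$ so that $\|Z\|_1=1$. All tight indices are early. Let $a$ be the sum of $jg_j$ over them. Then

$$0>w(B,V)\ge\frac kn\big(-a+\gamma(1-a)\big),$$

so $a>\gamma/2$. Some dyadic range of indices contributes at least $\gamma/(2\log_2n)$ to $a$. If $j$ is the least tight index in that range, then

$$\lambda_j(B)-\lambda_c(B)\ge\frac\gamma{4j\log_2n}.\tag{5.3}$$

Let $E$ be the range of $\Pi_j$. It is invariant under $Z$, and (5.3) bounds the least singular value of $Z$ on $E$. The subspace $E_0=E\cap V^\perp$ has dimension $j-d_j$. Tightness gives $d_j<(1+b)\alpha j\le(1-b)j/2$. Hence $E_0\cap ZE_0$ has dimension $f\ge j-2d_j>bj$.

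Let the columns of $Q$ be an orthonormal basis of this intersection, and write $Q=ZX$ with the columns of $X$ in $E_0$. By (5.3), $\|X\|\le4j\log_2n/\gamma\le f/\nu$. So (A) fails.

PROOF OF 4. Let $j^*$ be the largest gap index with $d_{j^*}<k$; it is late. Scale $B$ so that $\sum_{c\le j\le j^*}g_j=1$. A nonzero $v\in V$ with $\Pi_{j^*}v=0$ then lies in the range of $1_{[1,\infty)}(Z)$.

By parts 1 and 2, $\sigma_j\ge b$ for $j<c$. Since late rectangles have at most one row, $\sigma_j\ge k/n-1$ for $c\le j\le j^*$. Also $\sigma_j\ge k/n$ for $j>j^*$. Consequently

$$0>w(B,V)\ge b\,|\lambda_n(Z)|-1+\frac kn\lambda_1(Z),$$

which gives $-b^{-1}I\preceq Z\preceq(n/k)I$.

The tight indices lie in $[n-J,j^*]$. They contribute at most $J$ to (5.2), and at least $-1$ to $w(B,V)$. As $w(B,V)<0$, the other indices contribute at most $n/(\gamma k)$ to (5.2). Thus $\|Z\|_1\le\rho$, and (B) fails. □

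THEOREM 5.5. *For each $\alpha<1/2$ there is a constant $C_\alpha$ such that, if $C_\alpha\sqrt n\log^3n\le k\le\alpha n$, then*

$$n-\frac nk-C_\alpha\frac{n^{3/2}\log^3n}{k^2}<\varphi(n,k)\le n+3-\Big\lceil\frac nk\Big\rceil.\tag{5.4}$$

*In particular, $0\le\varphi(n,k)-(n-\lceil n/k\rceil)\le3$ when $n$ is large in terms of $\alpha$ and $n^{3/4}\log^2n\le k\le\alpha n$.*

PROOF. Take $C_\alpha\ge2C_3$ so large that the hypothesis makes $n$ large and $\gamma\le b$. Since $1/(1-\gamma)\le1+2\gamma$, it suffices to show that no $L$ satisfying (5.1) forces clustering.

By Lemma 5.3 and connectedness of the Grassmannian, there is a semialgebraic path $V_\xi$ such that $V_0$ satisfies (A) and $V_1$ satisfies (B). The pairs $(B,\xi)$ with $B\in L$ and $|B|=1$ form a set of dimension $m$. For each pair, the rotations $O$ for which $(B,OV_\xi)$ has a diagram with more than $m$ boxes form a set of codimension greater than $m$ in $SO(n)$. These sets form a semialgebraic family, so their union has positive codimension. After a small rotation of the path, all diagrams therefore have at most $m$ boxes, while (A) and (B) still hold at the respective ends.

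Suppose that $L$ forces clustering, and take $\mathcal K$ and $\epsilon$ from Theorem 3.2. On $\mathcal K$ define

$$D_{\rm early}=\sum_{j\le J}g_j(-\sigma_j)_+,\qquad D_{\rm late}=\sum_{j\ge n-J}g_j(-\sigma_j)_+.$$

Both functions are upper semicontinuous, because $d_j$ is lower semicontinuous where $g_j>0$, and the $j$th term is at most $kg_j$. By part 1 of Lemma 5.4 their sum is at least $\epsilon$. By part 2 they are never both positive. Thus $\{D_{\rm early}\ge\epsilon\}$ and $\{D_{\rm late}\ge\epsilon\}$ are disjoint closed sets covering $\mathcal K$, and one of them is all of $\mathcal K$.

In the first case, take a point of $\mathcal K$ with $\xi=0$. It has an early tight index, hence no late one, and part 3 contradicts (A). In the second case, take a point with $\xi=1$; then part 4 contradicts (B). This proves (5.4).

Under the conditions of the last assertion, the error term in (5.4) is less than one, and $\varphi(n,k)$ is an integer. □

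COROLLARY 5.6. *If $k\le n/2$ and $k/(\sqrt n\log^3n)\to\infty$, then $\varphi(n,k)\sim n$.*

PROOF. The upper bound is (1.2). For $k\le n/3$, use Theorem 5.5. For $k>n/3$, fix a small $\epsilon>0$ and put $k_1=\lceil\epsilon n\rceil$. Then $(k-k_1)/(n-k_1)\le(\frac12-\epsilon)/(1-\epsilon)<\frac12$. So Theorem 5.5 applies to both terms in Lemma 2.3, giving $\varphi(n,k)\ge(1-\epsilon)n-O_\epsilon(1)$. □

REMARK 5.7. The two bounds in (1.2) cross near $k=\sqrt{2n}$. We have not determined the asymptotic value of $\varphi(n,k)$ for $k$ between the orders $\sqrt n$ and $\sqrt n\log^3n$, nor the exact value in the range of Theorem 5.5. For $n=2k$ two equations in the second construction coincide, which lowers its size to $n$. We do not know whether equality holds in (1.2) whenever $n>2k$.
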